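\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cK}{\mathcal{K}_T}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\tGamma}{\widetilde{\boldsymbol{\Gamma}}}
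\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\Frob}[1]{\Vert#1\Vert_{\mathrm{F}}}
\newcommand{\op}[1]{\Vert#1\Vert_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Posterior Contraction in the OUT Autoregressive Model under a Signal-Strength Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Ghosh, Roy, Roy and Ghosal state a posterior contraction theorem for the precision matrix of a $p$-variate series of length $T$, with sparsity $s$, in the autoregressive Orthogonally-rotated Univariate Time-series (OUT) model. We give a short, self-contained proof of a corrected form of this theorem. For Gaussian data, the Whittle likelihood and their truncated thresholding prior, the Frobenius rate is $\sqrt{(p+s)(\log T)/T}$, provided that this tends to zero and that a signal-strength condition is added to their assumptions. This is their rate when $\log p\asymp\log T$. Two examples show that the added condition cannot be deleted and that $\log T$ cannot in general be replaced by $\log p$, so the original statement is false as printed. The proof uses a single event defined by the sample covariance matrix. It needs no covering numbers, no contiguity and no general contraction theorem.
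\end{abstract}
\noindent{\bf Keywords:} Cholesky factor, Posterior contraction, Stationary graph, Thresholding prior, Whittle likelihood

\section{Introduction}

An economic crisis can alter the conditional dependence among macroeconomic indicators. To measure such changes around the Great Recession, \citet{Ghosh2025} estimate stationary precision matrices in the OUT model of \citet{Roy2024}, with autoregressive (AR) latent series. Their Theorem~1 supports the method. It asserts that the posterior for the precision matrix contracts at the rate $\sqrt{(p+s)(\log p)/T}$ known for independent data \citep{Rothman2008,Banerjee2015}.

Their proof is a sketch resting on Theorems~1 and~4 and Lemmas~6 and~8 of \citet{Roy2024}, and we know of no other proof. That route covers the whole parameter space, including the rotation and the latent spectral densities, and constructs a test for each piece. It then passes from the Whittle law to the true law by bounding a moment of their likelihood ratio.

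In this paper, we avoid these steps through two observations. First, the sample covariance matrix concentrates around the stationary covariance matrix whatever the rotation and the AR parameters are. One event defined by it therefore serves as a test against all alternatives, and the nuisance parameters enter only through prior concentration. Second, the Whittle likelihood is itself a probability density, so Jensen's inequality suffices for the change of measure.

We do not prove the printed statement word for word, because it is false. Our theorem adds a condition on the small nonzero entries of the thresholded matrices, and its rate has $\log T$ in place of $\log p$. The second change has no effect when $p$ grows like a power of $T$. We show by examples that neither change can be omitted.

Section~\ref{sec:model} sets out the model and the prior, Section~\ref{sec:convergence} states the results, and Section~\ref{sec:diss} comments on their scope. All proofs are in the Appendix.

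\section{Methodology}\label{sec:model}

For matrices, $\op{\cdot}$ and $\Frob{\cdot}$ are the operator and Frobenius norms, and $\langle\bX,\bH\rangle=\tr(\bX^\top\bH)$. The Kullback--Leibler divergence is written $\KL$. The letters $c$ and $K$ denote positive constants that may change from line to line. They, and the constants implicit in $\lesssim$ and $\asymp$, depend only on the AR order and the fixed bounds in our conditions. True values carry the subscript $0$.

The observation $\bY^{(T)}=(\bY_1,\ldots,\bY_T)$ follows the model
\[
\bY_t=\bC^{-\top}\bU\bZ_t,\qquad \bC=(\bI-\bL)\bD,\qquad \bU=(\bI-\bA)(\bI+\bA)^{-1}.
\]
Here $\bL$ is strictly lower triangular, $\bD=\diag(\bd)$ has positive diagonal, and $\bA$ is skew-symmetric. The $p\ge2$ coordinates of $\bZ_t$ are independent, centered, stationary Gaussian AR series of a fixed order $q$ with unit variance. The $j$th has partial autocorrelations $\brho_j\in(-1,1)^q$. Thus $\bY_t$ has precision matrix $\bOmega=\bC\bC^\top$ and covariance matrix $\bSigma=\bOmega^{-1}$. We leave out the optional nugget $T^{-a}\bI$, as \citet{Ghosh2025} do in their likelihood and simulations. The true law $P_0$ belongs to this model and has density $p_0$. The dimension and the true parameter may depend on $T$.

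Let $f_{\brho}$ be the spectral density of a latent series with partial autocorrelations $\brho$, and let $\bGamma(\brho)$ be its $T\times T$ covariance matrix. Whittle's approximation replaces $\bGamma(\brho)$ by the symmetric circulant matrix $\tGamma(\brho)$ with eigenvalues $2\pi f_{\brho}(2\pi k/T)$, $0\le k<T$. We write $Q_\theta$ for the resulting Gaussian law of $\bY^{(T)}$, where $\theta$ collects all parameters and hyperparameters. Its density $q_\theta$ is the Whittle likelihood.

\subsection{Prior specification}

We use the prior $\Pi$ of \citet[Section~3.1]{Ghosh2025}, under which $\bL$, $\bA$, $\bd$ and $(\brho_j)$ are independent.
\begin{itemize}
\item \textit{Prior for $\bL$}: Draw $\lambda\sim\mathrm{Unif}(0,100)$ and $\sigma^2\sim\mathrm{InvGamma}(0.01,0.01)$ independently. Given these, the entries below the diagonal are independent copies of $\zeta\mathbf{1}\{|\zeta|>\lambda\}$, where $\zeta\sim\N(0,\sigma^2)$.
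\item \textit{Prior for $\bA$}: The construction is the same, with a separate threshold and an $\mathrm{InvGamma}(0.1,0.1)$ variance.
\item \textit{Priors for $\bd$ and $(\brho_j)$}: These are inverse Gaussian, with a common random mean, and uniform, respectively. Only the lower bound (A5) below is used.
\end{itemize}
Let $w=\Pi(|\zeta|>\lambda\mid\lambda,\sigma)$ be the inclusion probability. For the prior on $\bL$ we have $\E\exp(\sigma^{-2}/200)=2^{0.01}$, and so
\begin{equation}\label{eq:ig}
\Pi(\sigma^2\le v)\le 2e^{-1/(200v)},\qquad v>0.
\end{equation}
The prior is truncated to the set $\Theta$ in (A3) below. The normalizing constant cancels, so we keep the symbol $\Pi$ for the untruncated prior and write the posterior as
\[
\Pi(F\mid\bY^{(T)})=\frac{\int_F q_\theta(\bY^{(T)})\,d\Pi(\theta)}{\bar q(\bY^{(T)})},\qquad
\bar q=\int_\Theta q_\theta\,d\Pi(\theta),\qquad F\subset\Theta.
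\]

\section{Posterior convergence}\label{sec:convergence}

Put
\[
\epsilon_T=\sqrt{(p+s)(\log T)/T}.
\]
This is the rate that the prior concentration calculation of \citet{Ghosh2025} arrives at; $\log p$ replaces $\log T$ only in the last step of their proof. Following \citet{Roy2024}, they handle the Whittle approximation by an argument that goes back to the contiguity result of \citet{Choudhuri2004}. We need only the elementary bound $\Frob{\tGamma(\brho)-\bGamma(\brho)}\lesssim1$.

Several of our tools are borrowed. Combining a test with prior concentration is the method of \citet{Schwartz1965}; see also \citet{Barron1999}. We express it through an inequality of Fano type, of the kind studied by \citet{Gerchinovitz2020}. Working on one event that controls the entries of the sample covariance matrix follows \citet{Rothman2008}. Controlling all subsets of noise coordinates by one exponential sum is an idea found in \citet[Proposition~E.1]{Bellec2018}. Our examples use the principle that sets of very small prior mass receive little posterior mass, as in \citet{Castillo2008}.

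Conditions (A1)--(A5) are those of \citet{Ghosh2025}, with positivity of the prior at the truth understood uniformly in $T$. Condition (A6) is the addition.
\begin{description}
\item[(A1)] The spectrum of $\bOmega_0$ lies in a fixed compact subset of $(0,\infty)$, and at most $s$ entries below its diagonal are nonzero.
\item[(A2)] The entries of $\bA_0$ are uniformly bounded, and at most $s$ of those below the diagonal are nonzero.
\item[(A3)] Truncation: $\Theta$ is the set on which $\op{\bI-\bL}\le K_0$, each $d_j$ is in a fixed compact subinterval of $(0,\infty)$, and each $\brho_j$ is in a fixed compact subset of $(-1,1)^q$.
\item[(A4)] Dimension: $\log p\lesssim\log T$.
\item[(A5)] Positivity: The truth satisfies the constraints in (A3) with a fixed margin. The prior density of $(\bd,\brho_1,\ldots,\brho_p)$ is at least $e^{-Kp}$ on a sup-norm ball of fixed radius around the true value.
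\item[(A6)] Signal strength: For each $\bX_0\in\{\bL_0,\bA_0\}$ there is a level $b\in(0,1]$, which may depend on $T$, such that
\[
1+\Frob{\bX_0}^2\lesssim b^2(p+s),\qquad
\sum_{i,j}X_{0,ij}^2\,\mathbf{1}\{|X_{0,ij}|<b\}\lesssim\epsilon_T^2 .
\]
\end{description}
Since $\Frob{\bL_0}^2\lesssim p$ and $\Frob{\bA_0}^2\lesssim s$, Condition (A6) holds if the nonzero entries of both matrices are bounded away from zero. It also holds if each matrix has $O(p+s)$ nonzero entries, all of a common order $b\gtrsim(p+s)^{-1/2}$.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, assume {\rm(A1)--(A6)} and $\epsilon_T\to0$. Then, whenever $m_T\to\infty$,
\begin{equation}\label{eq:main}
\E_0\Pi(\Frob{\bSigma-\bSigma_0}\ge m_T\epsilon_T\mid\bY^{(T)})\to0,\quad
\E_0\Pi(\Frob{\bOmega-\bOmega_0}\ge m_T\epsilon_T\mid\bY^{(T)})\to0.
\end{equation}
In particular, the rate is $\sqrt{(p+s)(\log p)/T}$ if also $\log p\asymp\log T$.
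\end{theorem}

A vanishing rate is also a hypothesis of the general theorem that \citet{Ghosh2025} invoke. The next result shows that their statement fails if either of our two changes is omitted.

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}
\item[\rm(a)] There are true parameters satisfying {\rm(A1)--(A5)}, with $\log p\asymp\log T$ and $\epsilon_T\to0$, for which both expectations in \eqref{eq:main} tend to one for some $m_T\to\infty$. In this example $\bL_0$ and $\bOmega_0$ have the same support below the diagonal.
\item[\rm(b)] There are true parameters depending on $T$ and satisfying {\rm(A1)--(A6)}, with $p$ constant, and a number $\eta>0$ such that
\[
\liminf_{T\to\infty}\E_0\Pi(\Frob{\bOmega-\bOmega_0}\ge\eta\epsilon_T\mid\bY^{(T)})\ge1/2,
\]
and likewise for $\bSigma$. Hence $\sqrt{(p+s)(\log p)/T}$ is not a contraction rate in this example.
\end{enumerate}
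\end{proposition}

Theorem~\ref{thm:main} is proved in Appendices~\ref{app:aux} and~\ref{app:main}. Proposition~\ref{prop:examples}, which that proof does not use, is proved in Appendix~\ref{app:examples}.

\section{Discussion}\label{sec:diss}

Condition (A6) enters only through the three bounds in \eqref{eq:inputs}. These express approximate sparsity of the Cholesky factor and prior concentration, and the conclusion holds whenever they do. No bound on $\op{\bSigma}$ over the support of the prior is needed. Nor must the prior give exponentially small mass to dense matrices: a dense draw of $\bL$ is, with overwhelming prior probability, far enough from the truth for the sample covariance matrix to reject it.

We do not claim that (A6) is the weakest possible condition, and Proposition~\ref{prop:examples}(a) concerns only its requirement on $\bL_0$. Part (b) does not rule out the rate $T^{-1/2}$ when both $p$ and the true parameter are fixed; in that case our bound is larger by a factor $\sqrt{\log T}$. The examples use the hyperpriors of \citet{Ghosh2025}, and we make no claim against the theorems of \citet{Roy2024}, whose hyperparameters are specified differently.

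\appendix
\section{Appendix}

\subsection{Auxiliary results}\label{app:aux}

Write $\cK=\E_0\log(p_0/\bar q)$. The first lemma takes the place of the general contraction theorem.

\begin{lemma}[Change of measure]\label{lem:fano}
Let $F\subset\Theta$, let $G$ be an event, and let $\alpha>0$ satisfy $\int_FQ_\theta(G)\,d\Pi\le\alpha$. Then
\[
\E_0\Pi(F\mid\bY^{(T)})\le P_0(G^c)+\frac{\cK+\log2}{\log(1+1/\alpha)}.
\]
\end{lemma}

\begin{proof}
The function $h=\mathbf{1}_G\,\Pi(F\mid\cdot)$ takes values in $[0,1]$, and $\int h\bar q\le\alpha$ by Fubini's theorem. Also $\int\bar q\le1$. Concavity of the logarithm, used twice, gives
\[
\log(1+1/\alpha)\,\E_0h\le\E_0\log(1+h/\alpha)
=\cK+\E_0\log\frac{(1+h/\alpha)\bar q}{p_0}\le\cK+\log2.\qedhere
\]
\end{proof}

The next lemma shows that a wrong Cholesky factor $\bC$ can be detected in the direction $\bC-\bC_*$, which is sparse when both factors are.

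\begin{lemma}[Separation]\label{lem:chol}
Let $\bC$ and $\bC_*$ be lower triangular with positive diagonals. Put $\bDelta=\bC-\bC_*$, $\bM=\bC^{-1}\bDelta$ and $\bSigma_*=(\bC_*\bC_*^\top)^{-1}$. For every symmetric $\bS$,
\[
\langle\bDelta,(\bS-\bSigma_*)\bC_*\rangle\le\tr\{(\bI-\bM)\bM^\top(\bC^\top\bS\bC-\bI)\}-\Frob{\bM}^2 .
\]
\end{lemma}

\begin{proof}
Since $\bDelta=\bC\bM$ and $\bC_*=\bC(\bI-\bM)$, the right side equals $\langle\bDelta,\bS\bC_*\rangle-\tr\bM$. With $x_j=C_{jj}/C_{*,jj}>0$, triangularity gives
\[
\tr\bM=\sum_j(1-1/x_j)\le\sum_j(x_j-1)=\tr(\bC_*^{-1}\bDelta)=\langle\bDelta,\bSigma_*\bC_*\rangle.\qedhere
\]
\end{proof}

We also need the usual tail bound for Gaussian quadratic forms; compare \citet[Lemma~1]{Laurent2000}.

\begin{lemma}[Concentration]\label{lem:gauss}
Let $(\bx_1,\ldots,\bx_T)$ be a centered Gaussian vector in $\mathbb{R}^{pT}$ whose covariance matrix has operator norm at most $K$, where $K\ge1$. Put $\bS=T^{-1}\sum_t\bx_t\bx_t^\top$. If $\Frob{\bH}\le1$ and $0\le x\le1$, then
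\[
P[\tr\{\bH(\bS-\E\bS)\}\ge x]\le e^{-Tx^2/(8K^2)}.
\]
\end{lemma}

\begin{proof}
We may take $\bH$ symmetric. After diagonalization, $T\tr\{\bH(\bS-\E\bS)\}$ has the law of $\sum_i\nu_i(g_i^2-1)$, where the $g_i$ are independent standard normal, $|\nu_i|\le K$ and $\sum_i\nu_i^2\le K^2T$. For $|y|\le1/4$ we have $\log\E e^{y(g_i^2-1)}=-y-\frac12\log(1-2y)\le2y^2$. Apply the exponential Markov inequality with parameter $x/(4K^2)$.
\end{proof}

\begin{lemma}[Whittle approximation]\label{lem:whittle}
Uniformly for $\brho,\brho'$ in a compact subset of $(-1,1)^q$, the eigenvalues of $\bGamma(\brho)$ and $\tGamma(\brho)$ lie in $[c,K]$, and
\[
\Frob{\tGamma(\brho)-\bGamma(\brho')}\lesssim1+\sqrt T\,\|\brho-\brho'\|_2 .
\]
\end{lemma}

\begin{proof}
Enlarge the compact set to a cube. The AR coefficients are polynomials in $\brho$, the AR polynomial has no zero in the closed unit disc, and the innovation variance is $\prod_k(1-\rho_k^2)$ \citep{Barndorff1973}. By compactness, the AR polynomials are bounded away from zero on a common disc of radius greater than one. Hence $f_{\brho}$ is bounded above and below, which gives the eigenvalue bounds, and it is uniformly Lipschitz in $\brho$. Circulant matrices share their eigenvectors, so $\Frob{\tGamma(\brho)-\tGamma(\brho')}\lesssim\sqrt T\|\brho-\brho'\|_2$.

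It remains to treat $\brho=\brho'$. Cauchy's estimate gives $|\gamma(h)|\lesssim e^{-c|h|}$ for the autocovariances. The $(t,u)$ entry of $\tGamma$ is $\sum_{l\in\mathbb{Z}}\gamma(t-u+lT)$, which differs from $\gamma(t-u)$ by $O(e^{-c(T-|t-u|)})$. At most $2h$ entries have $T-|t-u|=h$, so $\Frob{\tGamma-\bGamma}^2\lesssim\sum_{h\ge1}he^{-2ch}\lesssim1$.
\end{proof}

\begin{lemma}[Prior concentration]\label{lem:prior}
Assume {\rm(A1)}, {\rm(A3)}, {\rm(A5)} and $p\le T$. For $\bX\in\{\bL,\bA\}$, take $b_{\bX}\in[1/T,1]$, and obtain $\bX_*$ from $\bX_0$ by setting to zero the entries of absolute value less than $b_{\bX}$. If $\op{\bL_*-\bL_0}\to0$, then for large $T$,
\[
\cK\lesssim p\log T+\sum_{\bX\in\{\bL,\bA\}}\Big\{\frac{1+\Frob{\bX_*}^2}{b_{\bX}^2}\log T+T\Frob{\bX_*-\bX_0}^2\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set on which every entry of $(\bL,\bA,\bd,(\brho_j))$ is within $T^{-2}$ of the corresponding entry of $(\bL_*,\bA_*,\bd_0,(\brho_{0j}))$. For large $T$ we have $\mathcal B\subset\Theta$, and $\op{\bC^{-1}}\lesssim1$ on $\mathcal B$. Restricting the integral defining $\bar q$ to $\mathcal B$ and applying Jensen's inequality gives
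\[
\cK\le-\log\Pi(\mathcal B)+\sup_{\theta\in\mathcal B}\KL(P_0,Q_\theta).
\]

Consider the first term. By (A5), $\bd$ and $(\brho_j)$ contribute $O(p\log T)$. For $\bX\in\{\bL,\bA\}$, write $b=b_{\bX}$ and $v=b^2/(64\log T)$. The event that its hyperparameters satisfy $\lambda\in[b/4,b/2]$ and $\sigma^2\in[v,2v]$ has probability at least $e^{-K/v}$. On that event $w\le e^{-\lambda^2/(2\sigma^2)}\le1/T$, so all zeros of $\bX_*$ are reproduced with conditional probability at least $(1-1/T)^{p^2/2}\ge e^{-p}$. A nonzero entry $x$ of $\bX_*$ has $|x|-T^{-2}>\lambda$. It is therefore matched to within $T^{-2}$ with conditional probability at least $T^{-2}e^{-2x^2/v}\ge e^{-3x^2/v}$. Thus $\bX$ contributes $O\{p+(1+\Frob{\bX_*}^2)/v\}$.

For the second term, put $\bR=\bC^{-\top}\bU$ and stack the data series by series. The covariance matrix of $Q_\theta$ is
\[
\bV=(\bR\otimes\bI_T)\diag\{\tGamma(\brho_1),\ldots,\tGamma(\brho_p)\}(\bR\otimes\bI_T)^\top .
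\]
The covariance matrix $\bV_0$ of $P_0$ has the same form, with $\bR_0$ and $\bGamma(\brho_{0j})$. On $\mathcal B$, all these factors and their inverses have bounded operator norm. Bounding $\KL$ by its symmetrized version and using Lemma~\ref{lem:whittle}, we get
\[
\KL(P_0,Q_\theta)\le\tfrac12\tr\{(\bV_0-\bV)(\bV^{-1}-\bV_0^{-1})\}
\lesssim\Frob{\bV-\bV_0}^2\lesssim p+T\Frob{\bR-\bR_0}^2 .
\]
Finally, $\bU=2(\bI+\bA)^{-1}-\bI$ and $\op{(\bI+\bA)^{-1}}\le1$ imply $\Frob{\bU-\bU_0}\le2\Frob{\bA-\bA_0}$. Hence $\Frob{\bR-\bR_0}\lesssim\Frob{\bL_*-\bL_0}+\Frob{\bA_*-\bA_0}+1/T$ on $\mathcal B$.
\end{proof}

\subsection{Proof of the main theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Decreasing $m_T$ if necessary, assume that $r=m_T\epsilon_T\to0$. Throughout, $T$ is large. In particular $p\le T$, and the levels in (A6) are at least $1/T$. Define $\bL_*$ and $\bA_*$ as in Lemma~\ref{lem:prior} with these levels. Put $\bC_*=(\bI-\bL_*)\bD_0$, and let $n_*\le p+\Frob{\bL_0}^2/b_{\bL}^2$ be its number of nonzero entries. By (A6) and Lemma~\ref{lem:prior},
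\begin{equation}\label{eq:inputs}
\Frob{\bC_*-\bC_0}\lesssim\epsilon_T,\qquad n_*\lesssim p+s,\qquad\cK\lesssim T\epsilon_T^2 .
\end{equation}
By (A1), the maps $\bC\mapsto\bOmega$ and $\bC\mapsto\bSigma$ are uniformly Lipschitz on a Frobenius ball of fixed radius around $\bC_0$. So $\bSigma_*=(\bC_*\bC_*^\top)^{-1}$ satisfies $\Frob{\bSigma_*-\bSigma_0}\lesssim\epsilon_T$. As $m_T\to\infty$ is arbitrary, it also suffices to prove that $\E_0\Pi(F\mid\bY^{(T)})\to0$ for
\[
F=\{\theta\in\Theta:\Frob{\bDelta}>r\},\qquad\bDelta=\bC-\bC_* .
\]

\medskip\noindent\textbf{The event.}
Let $\bS=T^{-1}\sum_t\bY_t\bY_t^\top$ and $\bW=(\bS-\bSigma_0)\bC_*$. The columns of $\bC_*$ have bounded length, so Lemmas~\ref{lem:gauss} and~\ref{lem:whittle} give a constant $c_1>0$ with $P_0(|W_{ij}|\ge x)\le2e^{-2c_1Tx^2}$ for $0\le x\le1$. Then $\xi_{ij}=\exp\{c_1T\min(W_{ij}^2,1)\}$ satisfies $P_0(\xi_{ij}>y)\le2/y^2$ for $y\ge1$, and so $\E_0\xi_{ij}\le3$. Fix $\ell\ge1$, put $n=p(p+1)/2$, and define
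\[
G=\Big\{\sum_{i\ge j}\xi_{ij}\le\ell n\Big\}.
\]
Markov's inequality gives $P_0(G^c)\le3/\ell$. Since $\ell n<e^{c_1T}$, on $G$ we have $\log\xi_{ij}=c_1TW_{ij}^2$ for all $i\ge j$.

Let $\mathcal N$ be the set of the $n-n_*$ positions below the diagonal where $\bL_*$ vanishes, and let $k$ count those at which $\bL$ does not. The matrix $\bDelta$ is supported on the $n_*$ nonzero positions of $\bC_*$ and these $k$ positions. Use $\log\xi_{ij}\le\log(\ell n)$ on the first group. On the second, use $\log\xi_{ij}\le\log(2\ell/w)+w\xi_{ij}/(2\ell)$, where $w$ is the inclusion probability for $\bL$. On $G$ this gives, for every $\theta$,
\begin{equation}\label{eq:kappa}
c_1T\sum_{\Delta_{ij}\ne0}W_{ij}^2\le\kappa,\qquad
\kappa=n_*\log(\ell n)+k\log(2\ell/w)+wn/2 .
\end{equation}
The quantity $\kappa$ depends on $\theta$ but not on the data. Let $K_1$ bound $\op{\bC}$ on $\Theta$, and define $\delta>0$ by $K_1^2\sqrt{2\delta/c_1}=1/4$. Split $F$ into
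\[
F_1=\{\theta\in F:\kappa\le2\delta T\Frob{\bDelta}^2\},\qquad F_2=F\setminus F_1 .
\]

\medskip\noindent\textbf{The event is unlikely under each $\theta\in F_1$.}
Let $\bM=\bC^{-1}\bDelta$ and $\mu=\Frob{\bM}$, so that $r<\Frob{\bDelta}\le K_1\mu$. On $G$, the Cauchy--Schwarz inequality and \eqref{eq:kappa} give $|\langle\bDelta,\bW\rangle|\le\mu^2/4$. Because $\epsilon_T=o(r)$, we also have $|\langle\bDelta,(\bSigma_0-\bSigma_*)\bC_*\rangle|\le K\epsilon_T\mu\le\mu^2/4$. Lemma~\ref{lem:chol} now shows that, on $G$,
\begin{equation}\label{eq:deviation}
\tr\{\bH(\bC^\top\bS\bC-\bI)\}\ge\frac{\mu}{2(1+\mu)}\ge\frac r{4K_1},
\qquad\bH=\frac{(\bI-\bM)\bM^\top}{\mu(1+\mu)},
\end{equation}
where $\Frob{\bH}\le1$.

Under $Q_\theta$, the matrix $\bC^\top\bS\bC$ is the sample covariance matrix of the vectors $\bU\bZ_t$. As $\bU$ is orthogonal, their joint covariance matrix has bounded operator norm by Lemma~\ref{lem:whittle}. The mean of $\bC^\top\bS\bC$ is $\bU\diag\{T^{-1}\tr\tGamma(\brho_j)\}\bU^\top$. The same lemma and $\tr\bGamma(\brho_j)=T$ give $|T^{-1}\tr\tGamma(\brho_j)-1|\lesssim T^{-1/2}$. The mean is therefore within $K\sqrt{p/T}=o(r)$ of $\bI$ in Frobenius norm. By \eqref{eq:deviation} and Lemma~\ref{lem:gauss} with $x=r/(8K_1)$,
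\begin{equation}\label{eq:F1}
\sup_{\theta\in F_1}Q_\theta(G)\le e^{-cTr^2}.
\end{equation}

\medskip\noindent\textbf{The set $F_2$ has little prior mass.}
On $\mathcal N$ we have $\Delta_{ij}=-L_{ij}d_j$. So, on $\Theta$, $\delta\Frob{\bDelta}^2\ge\delta'\sum_{\mathcal N}L_{ij}^2$ for a constant $\delta'>0$. It follows that
\[
\mathbf{1}_{F_2}\le e^{-\delta Tr^2}J,\qquad J=\exp\Big(\kappa-\delta'T\sum_{\mathcal N}L_{ij}^2\Big).
\]
Condition on the hyperparameters $(\lambda,\sigma)$ of $\bL$, and suppose that $\sigma^2\ge8\ell^2/(\delta'T)$. Then $\beta=(1+2\delta'T\sigma^2)^{-1/2}\le1/(4\ell)$. For $\zeta\sim\N(0,\sigma^2)$, a change of scale gives
\[
\E\big[e^{-\delta'T\zeta^2}\mathbf{1}\{|\zeta|>\lambda\}\big]
=\beta P(|\zeta|>\lambda/\beta)\le\beta P(|\zeta|>2\lambda)\le\beta w^2 .
\]
The last step holds because $x\mapsto P(|\zeta|>x)$ is log-concave on $[0,\infty)$ and equals one at zero. The entries of $\bL$ are conditionally independent under $\Pi$, so
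\[
\E(J\mid\lambda,\sigma)\le(\ell ne^{w/2})^{n_*}\big\{e^{w/2}(1-w+2\ell\beta w)\big\}^{n-n_*}\le(2\ell n)^{n_*},
\]
where we used $e^{w/2}(1-w/2)\le1$. The remaining values of $\sigma$ are covered by \eqref{eq:ig}. Hence
\begin{equation}\label{eq:F2}
\Pi(F_2)\le(2\ell n)^{n_*}e^{-\delta Tr^2}+2e^{-cT/\ell^2}\le e^{-\delta Tr^2/2},
\end{equation}
because $n_*\log(2\ell n)=o(Tr^2)$, $Tr^2\to\infty$ and $r\to0$.

\medskip\noindent\textbf{Conclusion.}
By \eqref{eq:F1} and \eqref{eq:F2}, Lemma~\ref{lem:fano} applies with $\alpha=2e^{-cTr^2}$. Together with \eqref{eq:inputs}, it gives
\[
\E_0\Pi(F\mid\bY^{(T)})\le3/\ell+K/m_T^2 .
\]
Let $T\to\infty$ and then $\ell\to\infty$.
\end{proof}

\subsection{Supplementary results: the two examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
In both examples $\bA_0=\mathbf{0}$ and $\op{\bL_0}\to0$, while $\bd_0$ and the $\brho_{0j}$ take any values allowed by (A5). Take $K_0>1$ in (A3).

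We first reduce the claims to statements about $\bL$. For $\theta\in\Theta$, Lemma~\ref{lem:chol} with $\bC_*=\bC_0$ and $\bS=\bSigma$ gives
\[
\Frob{\bC-\bC_0}^2\lesssim\Frob{\bM}^2\le\langle\bC-\bC_0,(\bSigma_0-\bSigma)\bC_0\rangle .
\]
Since $\bL=\bI-\bC\bD^{-1}$ and $\bd$ is the diagonal of $\bC$, we obtain $\Frob{\bL-\bL_0}\lesssim\Frob{\bC-\bC_0}\lesssim\Frob{\bSigma-\bSigma_0}$. By (A1), also $\Frob{\bSigma-\bSigma_0}\lesssim\Frob{\bOmega-\bOmega_0}$ when the right side is small. Thus, if $u\to0$, the set
\[
F_u=\{\theta\in\Theta:\Frob{\bL-\bL_0}\le u\}
\]
eventually contains every $\theta\in\Theta$ with $\Frob{\bSigma-\bSigma_0}\le cu$ or $\Frob{\bOmega-\bOmega_0}\le cu$. Apply Lemma~\ref{lem:prior} with both levels equal to one, so that $\bL_*=\bA_*=\mathbf{0}$. Lemma~\ref{lem:fano}, with $G$ the whole sample space, then gives for large $T$
\begin{equation}\label{eq:lower}
\E_0\Pi(F_u\mid\bY^{(T)})\le K_2\,\frac{p\log T+T\Frob{\bL_0}^2}{-\log\Pi(F_u)},
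\end{equation}
where $K_2$ does not depend on $p$.

\medskip\noindent(a) Let $p=2\lfloor\sqrt T\rfloor$, $s=p/2$ and $\tau=p^{-4/5}$. Let $\bL_0$ equal $\tau$ in the positions $(2j,2j-1)$, $1\le j\le p/2$, and zero elsewhere. Then $\bOmega_0$ is block diagonal, with the same support below the diagonal. Take $u=\tau\sqrt p/2=p^{-3/10}/2$. There are three cases for the hyperparameters of $\bL$.
\begin{itemize}
\item If $\lambda\ge2\tau$, each of the $p/2$ nonzero entries is missed by at least $\tau$, so $F_u$ cannot occur.
\item The case $\sigma\le2\tau$ has prior probability at most $2e^{-cp^{8/5}}$, by \eqref{eq:ig}.
\item If $\lambda<2\tau<\sigma$, each of the other $p(p-2)/2$ entries exceeds $2\tau$ in absolute value with probability at least $0.3$, independently. On $F_u$ at most $p/16$ of them do. By Hoeffding's inequality, $F_u$ has conditional probability at most $e^{-cp^2}$.
\end{itemize}
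Hence $-\log\Pi(F_u)\gtrsim p^{8/5}$. The numerator in \eqref{eq:lower} is $O(p^{7/5})$, so $\E_0\Pi(F_u\mid\bY^{(T)})\to0$. Since $\epsilon_T\asymp\sqrt{(\log p)/p}=o(u)$, the claim follows with $m_T=cu/\epsilon_T$.

\medskip\noindent(b) Fix $p$, put $s=p(p-1)/2$, and let every entry of $\bL_0$ below the diagonal equal $\tau=\sqrt{(\log T)/(pT)}$. Then $T\Frob{\bL_0}^2\le p\log T$, so (A6) holds with $b=1$. Take $u=\tau/2$. On $F_u$, each of the $s$ entries lies in $[\tau/2,3\tau/2]$. Therefore $\Pi(F_u)\le\tau^s\,\E\sigma^{-s}$, and this moment is finite because $\sigma^{-2}$ has a gamma distribution. So $-\log\Pi(F_u)\ge\{s/2-o(1)\}\log T$, and \eqref{eq:lower} gives
\[
\limsup_{T\to\infty}\E_0\Pi(F_u\mid\bY^{(T)})\le\frac{4K_2p}{s}=\frac{8K_2}{p-1}.
\]
Choose $p\ge16K_2+1$. For this fixed $p$, the ratio $u/\epsilon_T$ is a positive constant, which proves the claim.
\end{proof}

\end{document}
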